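# Cleaning Training Data for Certifiably Robust Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction made from an incomplete training set is *certifiably robust* if it is the same for every completion of the data. When some predictions are not robust, one can pay to clean training records, one at a time, until they are. Karlaš et al. posed the problem of minimizing this effort for $k$-Nearest Neighbors ($k$-NN) and proposed an entropy-based greedy rule. In this paper, we study the approximability of the problem, for $m$ test points, $N$ candidate values and arbitrary $k$. For binary classification with known labels, we show that the best ratio achievable in polynomial time is $\Theta(\log 2m)$. For any fixed number of labels, possibly uncertain, it is $\Theta(\log mN)$ as a function of the input size. The lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. When the number of labels is unbounded, the standard reduction to submodular cover provably gives only a linear ratio. We overcome this barrier with an $O(\log N\log 2m)$-approximation, which is optimal for a fixed number of test points. Finally, we show that the entropy-based rule can lose a factor linear in the number of records.

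## 1 Introduction

Training sets often have missing or doubtful values, and recovering a true value can require an expert or a new measurement. Much of this work is unnecessary. If a classifier assigns the same label to a test point under every completion of the data, then further cleaning cannot change the prediction. Such a prediction is called *certain* [13] or *certifiably robust* [6].

Karlaš et al. [13] turned this observation into an active learning problem: clean as few records as possible until every point of a validation set has a certain prediction. Their algorithm for $k$-NN, CPClean, repeatedly cleans the record that is most informative about the predictions. Its analysis, based on [3], concerns the information gathered. To our knowledge, no nontrivial approximation guarantee was known for the cost of reaching certainty, for CPClean or for any other algorithm.

**Example 1.** Consider 1-NN classification of the point $0$ on the real line, with the following data. The candidates of each record are equally likely.

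| record | candidates | label |
|---|---|---|
| $a$ | $1$ or $6$ | 0 |
| $b$ | $3$ or $7$ | 1 |
| $c$ | $4$ or $8$ | 1 |
| $d$ | $5$ | 0 |

Label 1 is predicted exactly when $a=6$ and, in addition, $b=3$ or $c=4$. Cleaning in the order $a,b,c$ reaches certainty after $7/4$ steps in expectation. Any policy that starts with $b$ needs at least $9/4$ steps.

Our starting point is the method that Fan and Koutris [6] use to *check* robustness. They fix a distance threshold and one rival label. The worst completion for this pair is then described by a few counts, however many labels there are. We observe that such counts can be chosen to change monotonically and additively as records are cleaned. Certifying a *given* label therefore becomes a submodular covering problem with a polynomially bounded goal.

The main difficulty is that we do not know which label to certify. The usual way to express "certify some label" multiplies the goals, and we show that exponential growth in the number of labels is unavoidable. Our algorithm instead keeps polynomially many goals, and weights each by the current probability that it describes the true neighborhood.

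***Our Contribution.*** The results are as follows.

- We give an $O(\log mN)$-approximation for any fixed number of labels (Section 5.2), and an $O(\log N\log 2m)$-approximation for an arbitrary number (Section 5.3). Both allow arbitrary costs, arbitrary independent priors and uncertain labels.
- For two known labels, we give an $O(\log 2m)$-approximation. This ratio depends neither on $k$ nor on the size of the training set (Section 5.4).
- We prove logarithmic lower bounds that match these ratios when either the number of labels or the number of test points is fixed (Section 6).
- We show that the rule of CPClean can lose a linear factor, and that no single submodular goal gives a sublinear guarantee in general (Section 7).

## 2 Related Work

***Certain Predictions.*** Karlaš et al. [13] check and count $k$-NN predictions over possible worlds by conditioning on the $k$-th neighbor. For two labels, they reduce checking to two extreme worlds. Fan and Koutris [6] prove dichotomies for checking and counting under functional dependencies. Their FastScan algorithm handles many labels and uncertain labels under a primary key, and our Lemma 7 recasts its idea in a form that is stable under cleaning. They do not study which records to clean. Zhen et al. [16] study a related non-adaptive problem, in which repairs must determine a whole SVM or regression model.

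***Stochastic Submodular Cover.*** Adaptive greedy algorithms have ratio $O(\log Q)$ for an integer submodular goal of value $Q$ [8, 10, 12]. Deshpande, Hellerstein and Kletenik [4] apply this to function evaluation, using the AND and OR constructions of Guillory and Bilmes [9]. They also show that $Q$ is exponential for read-once DNF. Section 5.2 follows their approach, and Section 7 adapts their lower bound. Our posterior weighting of goals uses the basic identity behind analyses of Thompson sampling [15]: given the history, a posterior sample has the same law as the truth.

***Stochastic Function Evaluation.*** Constant-factor approximations are known for a linear threshold function [4], for score classification [7], and for identifying an approximate minimum [1]. They are also known for a single election in which an uninspected vote can go to any candidate [11]. In $k$-NN, the set of voters is itself determined by an uncertain order statistic, each record has its own options, and many predictions share the same records.

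## 3 Preliminaries

***Incomplete Datasets.*** There are $n$ *records*. Record $i$ has a finite nonempty *block* $D_i$ of labeled *candidates*. The blocks are disjoint and contain $N\ge2$ candidates in total. Labels come from a set $\mathcal Y$ with $|\mathcal Y|\le N$. The labels are *known* if all candidates in a block have the same label. A *world* $X$ chooses one candidate $X_i$ from each block. Worlds are thus the repairs under a primary key.

***Nearest Neighbor Classifiers.*** Each test point $t\in\{1,\dots,m\}$ comes with a strict ordering of the candidates by distance, which gives them *positions* $1,\dots,N$. Let $1\le k\le n$. To break voting ties, fix distinct numbers $b_\ell\in[0,1)$ for $\ell\in\mathcal Y$. The *score* of $\ell$ in a world is $b_\ell$ plus the number of occurrences of $\ell$ among the $k$ nearest chosen candidates. The label with the highest score *wins*.

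***States.*** A *state* $\psi$ specifies the candidates of some records, which we call *cleaned*. We write $\psi+v$ for the state that also specifies the candidate $v$. A *completion* of $\psi$ is a world that extends it. The state *certifies* $\ell$ for $t$ if $\ell$ wins at $t$ in every completion. Let $A(\psi)$ be the set of test points with no certified label. We call $\psi$ *final* if $A(\psi)=\emptyset$.

### 3.1 Problem Definition

Record $i$ has a positive integer cost $c_i$ and a distribution on $D_i$ with positive rational probabilities. The true world $X$ is drawn from the product of these distributions. A *policy* cleans records adaptively, paying $c_i$ to learn $X_i$. It is *valid* if it always stops in a final state.

**Definition 2 (Clean-NN).** Given the dataset, costs, distributions, orderings and $k$, find a valid policy of minimum expected cost $\mathrm{OPT}$.

A *$\beta$-approximation* is a valid policy, possibly randomized, that runs in expected polynomial time and has expected cost at most $\beta\cdot\mathrm{OPT}$. The setting of [13] has known labels, unit costs and uniform distributions.

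## 4 Main Results

**Theorem 3 (Main Theorem).** Clean-NN admits:

1. an $O(\log m+|\mathcal Y|\log N)$-approximation;
2. an $O(\log N\cdot\log 2m)$-approximation;
3. an $O(\log 2m)$-approximation when there are two labels and they are known.

The hidden constants are absolute, and we have not optimized them. The running times are polynomial even when $k$ and $\mathcal Y$ are part of the input. The algorithms use only the orderings, so they apply to any efficiently computable distance.

**Theorem 4.** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For some $c>0$, Clean-NN with unit costs and uniform distributions has no $(c\ln mN)$-approximation in either of the following cases:

1. there are two known labels, and the data lie on the real line;
2. there is a single test point, and labels may be uncertain.

In the first case, there is also no $((1-\zeta)\ln m)$-approximation for any fixed $\zeta>0$.

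We prove Theorem 3 in Section 5 and Theorem 4 in Section 6. Together they determine the approximability up to a constant factor whenever $|\mathcal Y|\ge 2$ is fixed or $m$ is fixed. When both are unbounded, a logarithmic gap remains.

## 5 Approximation Algorithms

### 5.1 Measuring Progress

A *deficit* is a function $h$ from states to $\{0\}\cup[1,\infty)$ such that

$$h(\psi)-h(\psi+v)\ \ge\ h(\psi')-h(\psi'+v)\ \ge\ 0$$

whenever $\psi\subseteq\psi'$ and $v$ belongs to a record not cleaned in $\psi'$. It measures the remaining distance to a submodular goal.

Sums and products of deficits are deficits [9]. Indeed, the drop of $hg$ is

$$\big(h(\psi)-h(\psi+v)\big)\,g(\psi)+h(\psi+v)\,\big(g(\psi)-g(\psi+v)\big),$$

and all four factors are nonnegative and nonincreasing in $\psi$. A sum vanishes when all its terms do, and a product vanishes when some factor does.

For an uncleaned record $i$, define the expected relative drop

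$$\delta_h(\psi,i)=1-\frac{\mathbb E\,h(\psi+X_i)}{h(\psi)},$$

with $\delta_h(\psi,i)=0$ if $h(\psi)=0$.

**Lemma 5.** Consider a policy started at $\psi$ that stops at the random state $T$. Let $y_i$ be the probability that it cleans $i$.

(a) If $h(\psi)>0$, then $\sum_i y_i\,\delta_h(\psi,i)\ge\mathbb E[1-h(T)/h(\psi)]$.

(b) Let $h_\theta$, $\theta\in\Theta$, be deficits bounded by $Q\ge1$. Let $Z_\theta$ be the sum of $\delta_{h_\theta}(\varphi,i)$ over all steps, where $\varphi$ is the state before the step and $i$ is the record cleaned. Then $\mathbb E\max_\theta Z_\theta\le2+\ln(Q|\Theta|)$.

*Proof.* (a) The drop $h(\psi)-h(T)$ is at most the sum of $h(\psi)-h(\psi+X_i)$ over the records that the policy cleans. Whether $i$ is cleaned is independent of $X_i$. Take expectations and divide by $h(\psi)$.

(b) Multiply the current value of $h_\theta$ by the exponential of the part of $Z_\theta$ accumulated so far. Since $(1-\delta)e^\delta\le1$, this is a nonnegative supermartingale, and it starts at a value at most $Q$.

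Suppose $Z_\theta>z+1$, where $z\ge0$. Just before the last step that contributes to $Z_\theta$, we have $h_\theta\ge1$ and an accumulated sum above $z$. The supermartingale then exceeds $e^z$. The maximal inequality and a union bound give $\Pr[\max_\theta Z_\theta>z+1]\le|\Theta|Qe^{-z}$. Integrating over $z$ proves the claim. ∎

For $\varepsilon\in(0,1)$, let $B_\varepsilon(\psi)$ be the least $B$ such that some deterministic policy started at $\psi$ never spends more than $B$ and reaches a final state with probability at least $1-\varepsilon$. All three algorithms are analyzed with the next lemma.

**Lemma 6.** Suppose that a valid policy proceeds in steps, and each step has a *gain* $\rho\ge0$ that is determined before its records are cleaned. Assume that:

(i) a step from state $\psi$ has expected cost at most $K\rho\,B_\varepsilon(\psi)$;

(ii) given any history, the expected sum of the remaining gains is at most $\Lambda$.

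Then the expected cost is at most $(K\Lambda/\varepsilon)\,\mathrm{OPT}$.

*Proof.* Let $C^*$ be the cost on $X$ of an optimal deterministic policy, and fix $b\ge0$. Suppose that $\Pr[C^*>b\mid\text{history}]\le\varepsilon$ at state $\psi$. Then $B_\varepsilon(\psi)\le b$, since we can simulate the optimal policy, read cleaned records for free, and stop before spending more than $b$.

These conditional probabilities form a martingale. Hence the policy visits a state with $B_\varepsilon>b$ with probability at most $\Pr[C^*>b]/\varepsilon$. Applying (ii) at the first such state, we get

$$\mathbb E\sum_{\text{steps}}\rho\,B_\varepsilon=\int_0^\infty\mathbb E\sum_{\text{steps}}\rho\,\mathbf 1[B_\varepsilon>b]\,db\le\frac\Lambda\varepsilon\int_0^\infty\Pr[C^*>b]\,db=\frac{\Lambda}{\varepsilon}\,\mathrm{OPT}.$$

The lemma now follows from (i). ∎

***Greedy Steps.*** Suppose that each uncleaned record has a gain $\rho(\psi,i)$. Suppose also that every deterministic policy that reaches a final state from $\psi$ with probability at least $1-\varepsilon$ satisfies

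$$\sum_i y_i\,\rho(\psi,i)\ge\alpha.\tag{1}$$

One such policy has $\sum_i y_ic_i\le B_\varepsilon(\psi)$. Therefore cleaning the record that maximizes $\rho(\psi,i)/c_i$ satisfies (i) with $K=1/\alpha$.

### 5.2 An Algorithm for Few Labels

Given a set of candidates, its *counter* maps a state to the number of records whose candidate lies in the set in every completion. Cleaning a record increases a counter by 0 or 1, and the increase depends only on the revealed candidate.

A *simple condition* has the form $F>z$, where $F$ is a sum of at most two counters. We may assume $z\le2n$. The condition then holds exactly where the deficit $\max(0,\lfloor z\rfloor+1-F)$ vanishes, and this deficit is at most $2n+1$.

Fix a test point and a threshold $\tau\in\{1,\dots,N\}$. A candidate is *inside* if its position is at most $\tau$. For a state and a set $J$ of labels, define:

- $L_J$, the number of records that are inside with a label from $J$ in *every* completion;
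- $U_J$, the number of records that are inside with a label from $J$ in *some* completion.

Both $L_J$ and $n-U_J$ are counters. We abbreviate $\{\ell\}$ by $\ell$ and $\mathcal Y\setminus\{\ell\}$ by $\bar\ell$.

The *$\tau$-slice* of a state is the set of its completions with exactly $k$ records inside. It is nonempty if and only if $L_{\mathcal Y}\le k\le U_{\mathcal Y}$. Throughout the slice, the score of $\ell$ lies between

$$\mathrm{lo}_\ell=b_\ell+\max(L_\ell,\ k-U_{\bar\ell})\qquad\text{and}\qquad\mathrm{hi}_\ell=b_\ell+\min(U_\ell,\ k-L_{\bar\ell}).$$

**Lemma 7.** If the $\tau$-slice is nonempty and $j\ne\ell$, then it contains a world in which $j$ has score $\mathrm{hi}_j$ and $\ell$ has score $\mathrm{lo}_\ell$.

*Proof.* Choose a world in the slice that maximizes the number $n_j$ of inside records with label $j$ and, subject to this, minimizes $n_\ell$.

Suppose $n_j<\min(U_j,k-L_{\bar j})$. Some record $u$ can be inside with label $j$ but is not. It must be outside, since otherwise switching it alone increases $n_j$. Since $k-n_j>L_{\bar j}$, some inside record $w$ with a label other than $j$ has a candidate that is outside, or inside with label $j$. In the first case switch both $u$ and $w$, and in the second switch only $w$. The world stays in the slice and $n_j$ grows, a contradiction.

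Suppose $n_\ell>\max(L_\ell,k-U_{\bar\ell})$. No inside record with label $\ell$ has an inside candidate with another label, since switching it would decrease $n_\ell$ without decreasing $n_j$. As $n_\ell>L_\ell$, one of these records can therefore move outside. As $k-n_\ell<U_{\bar\ell}$, some outside record can move inside with a label other than $\ell$. Making both moves decreases $n_\ell$ without decreasing $n_j$, a contradiction. ∎

**Lemma 8.** For every $t$ and $\ell$, there is a polynomial time computable deficit $h_{t,\ell}\le N^{O(1)}$ that vanishes exactly on the states that certify $\ell$ for $t$.

*Proof.* Every completion belongs to some slice. By Lemma 7, $\ell$ is certified if and only if, for all $\tau$ and all $j\neq\ell$,

$$L_{\mathcal Y}>k\quad\text{or}\quad U_{\mathcal Y}<k\quad\text{or}\quad\mathrm{lo}_\ell>\mathrm{hi}_j.$$

The last inequality is a disjunction of four simple conditions, one for each choice of a term in the maximum and a term in the minimum. Multiply the deficits of the six conditions, and sum over $\tau$ and $j$. The result is at most $N|\mathcal Y|(2n+1)^6$. ∎

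*Proof of Theorem 3(1).* The deficit $H=\sum_t\prod_\ell h_{t,\ell}$ vanishes exactly on final states, and $H\le mN^{O(|\mathcal Y|)}$. Take greedy steps with $\rho=\delta_H$. Lemma 5(a) gives (1) with $\varepsilon=\alpha=1/2$. Lemma 5(b) gives $\Lambda=O(\log m+|\mathcal Y|\log N)$. Now apply Lemma 6. ∎

### 5.3 An Algorithm for Many Labels

We now avoid the product over labels. The *type* of a world at a test point $t$ is the triple $\theta=(\tau,\ell,s)$, where $\tau$ is the position of the $k$-th neighbor, $\ell$ is the winner, and $s$ is its score. There are at most $N^3$ types.

For a type $\theta$, let $i_\tau$ be the record that owns the candidate at position $\tau$. Let $q_i$ be the prior probability that record $i$ is inside threshold $\tau$. We use four deficits:

- $h_{t,\ell}$, from Lemma 8;
- $e_\theta$, the product of the deficits of the two simple conditions whose disjunction is $\mathrm{hi}_\ell<s$ at threshold $\tau$;
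- $V_\tau=1+\sum q_i(1-q_i)$, where the sum ranges over the uncleaned records $i\neq i_\tau$;
- $I_\tau$, which equals 2 if $i_\tau$ is uncleaned and 1 otherwise.

Define

$$g_{t,\theta}=h_{t,\ell}\cdot e_\theta\cdot V_\tau\cdot I_\tau\ \le\ N^{O(1)}.$$

Reducing this deficit means making progress toward certifying $\ell$, toward ruling out its score, or toward locating the $k$-th neighbor. Let $\pi_t(\cdot\mid\psi)$ be the distribution of the type of the true world given $\psi$.

> **Algorithm 1: Posterior Greedy**
>
> While $\psi$ is not final:
> 1. For each $t\in A(\psi)$, sample completions of $\psi$ to obtain an estimate $\hat\pi_t$ of $\pi_t(\cdot\mid\psi)$.
> 2. Set $\rho(\psi,i)=\frac1{|A(\psi)|}\sum_{t\in A(\psi)}\sum_\theta\hat\pi_t(\theta)\,\delta_{g_{t,\theta}}(\psi,i)$.
> 3. Clean the record that maximizes $\rho(\psi,i)/c_i$.

The core of the analysis is the next lemma. Whatever label a policy ends up certifying, it must also make progress on the type of an *independent* world.

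**Lemma 9.** Let $t\in A(\psi)$, and let $T$ be the last state of a valid deterministic policy started at $\psi$. Let $\theta\sim\pi_t(\cdot\mid\psi)$ be independent of $T$. Then $g_{t,\theta}(\psi)>0$ always, and

$$\Pr\big[g_{t,\theta}(T)\le g_{t,\theta}(\psi)/2\big]\ge1/400.$$

*Proof.* We use two standard estimates.

**Sublemma 1.** Let $S$ be a sum of independent Bernoulli variables, and let $V=1+\operatorname{Var}S$. Then $\Pr[S=r]\le1.2/\sqrt V$ for every integer $r$. If $\Pr[S\le r]$ and $\Pr[S\ge r]$ are both at least $1/4$, then $\Pr[S=r]\ge1/(14\sqrt V)$.

*Proof of Sublemma 1.* Let $p$ be the mass function of $S$, let $a$ be a mode, and let $\sigma^2=\operatorname{Var}S$. For $|\omega|\le\pi$ we have $|\mathbb Ee^{\mathrm i\omega S}|\le e^{-2\sigma^2\sin^2(\omega/2)}\le e^{-2\sigma^2\omega^2/\pi^2}$. Fourier inversion gives $p(a)^2\sigma^2\le\pi/8$. Hence $p(a)^2V\le1+\pi/8<1.2^2$.

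Adding to $S$ an independent uniform variable on $[-1/2,1/2]$ gives a density bounded by $p(a)$. Such a density has variance at least $1/(12p(a)^2)$, so $p(a)\ge1/\sqrt{12V}$. By symmetry, assume $r\ge a$. Since $p$ is log-concave, $p(r+u)/p(r)\le p(a+u)/p(a)$ for all $u\ge0$. Summing over $u$ gives $1/4\le\Pr[S\ge r]\le p(r)/p(a)$. Finally, $4\sqrt{12}<14$. ∎

Let $\theta$ be the type of a random completion $X'$ of $\psi$, drawn independently of the true world. We have $h_{t,\ell}(\psi)>0$ because $t\in A(\psi)$. We have $e_\theta(\psi)>0$ because $X'$ lies in the slice and gives $\ell$ the score $s$. Thus $g_{t,\theta}(\psi)>0$.

**Step 1: Choosing a threshold.** Let $P$ be the law of a random completion of $\psi$, and let $\tau^*$ be the position of its $k$-th neighbor. Call a possible value $\tau$ of $\tau^*$ *central* if $P(\tau^*\le\tau)\ge1/4$ and $P(\tau^*\ge\tau)\ge1/4$. Then $\tau^*$ is central with probability at least $1/2$.

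Fix a central $\tau$, and let $P'$ be $P$ conditioned on $\tau^*=\tau$. It suffices to prove the bound $1/192$ when $X'\sim P'$.

Let $S$ count the inside records other than $i_\tau$. We have $\tau^*=\tau$ exactly when $i_\tau$ takes position $\tau$ and $S=k-1$. Moreover, $\tau^*\le\tau$ implies $S\ge k-1$, and $\tau^*\ge\tau$ implies $S\le k-1$. By Sublemma 1,

$$P(S=k-1)\ge\frac1{14\sqrt{V_\tau(\psi)}}.$$

**Step 2: Comparing the two laws.** *Interrupt* the policy just before any cleaning that would bring $V_\tau I_\tau$ to at most half of its value at $\psi$. This is well defined, since the product depends only on which records are cleaned.

Let $\varphi$ be a leaf of the resulting decision tree. Then $V_\tau(\varphi)>V_\tau(\psi)/2$, and $i_\tau$ was not cleaned between $\psi$ and $\varphi$. Bayes' rule and Sublemma 1 give

$$\frac{P'(\varphi)}{P(\varphi)}=\frac{P(S=k-1\mid\varphi)}{P(S=k-1)}\le1.2\cdot\sqrt2\cdot14<24.\tag{2}$$

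If an interruption has $P'$-probability at least $1/2$, then it has $P$-probability at least $1/48$. Whenever it occurs, the original policy at least halves $V_\tau I_\tau$, and hence $g_{t,\theta}$. In this case we are done.

**Step 3: Comparing two certificates.** Otherwise, let $G$ be the set of leaves that are reached without interruption and have positive $P'$-probability. Then $P'(G)\ge1/2$. Each $\varphi\in G$ has a nonempty $\tau$-slice and certifies some label $\ell(\varphi)$. Put $\lambda(\varphi)=\mathrm{lo}_{\ell(\varphi)}(\varphi)$.

Let $T'$ be the last state of the policy on $X'$. By independence, (2) and symmetry,

$$\Pr[T,T'\in G,\ \lambda(T)\le\lambda(T')]\ \ge\ \frac1{24}\sum_{\substack{\varphi,\varphi'\in G\\ \lambda(\varphi)\le\lambda(\varphi')}}P'(\varphi)P'(\varphi')\ \ge\ \frac{P'(G)^2}{48}\ \ge\ \frac1{192}.$$

On this event, $\theta=(\tau,\ell,s)$ with $\ell=\ell(T')$ and $s\ge\lambda(T')$. If $\ell(T)=\ell$, then $h_{t,\ell}(T)=0$. If not, Lemma 7 gives $\mathrm{hi}_\ell(T)<\lambda(T)\le s$, so $e_\theta(T)=0$. In both cases $g_{t,\theta}(T)=0$. ∎

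*Proof of Theorem 3(2).* Let $\varepsilon=1/1600$ and $\eta=\varepsilon/n$. First consider an idealized algorithm that replaces $\hat\pi_t$ by $\pi_t(\cdot\mid\psi)$ whenever their $\ell_1$ distance exceeds $\eta$. We verify the conditions of Lemma 6.

A policy that reaches a final state with probability at least $1-\varepsilon$ can be extended to a valid one. This changes its last state with probability at most $\varepsilon$. Hence Lemmas 5(a) and 9 give, for every $t\in A(\psi)$,

$$\sum_iy_i\sum_\theta\hat\pi_t(\theta)\,\delta_{g_{t,\theta}}(\psi,i)\ge\frac12\Big(\frac1{400}-\varepsilon-\eta\Big)\ge\frac1{1600}.$$

Averaging over $t$ proves (1), and thus (i).

For (ii), fix a history and a test point $t$, and let $\theta^*$ be the type of the true world. At each later step, the conditional law of $\theta^*$ is $\pi_t(\cdot\mid\psi)$. By Lemma 5(b),

$$\mathbb E\sum_{\text{steps}}\sum_\theta\pi_t(\theta\mid\psi)\,\delta_{g_{t,\theta}}(\psi,i)=\mathbb E\,Z_{\theta^*}\le\mathbb E\max_\theta Z_\theta=O(\log N).$$

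Using $\hat\pi_t$ adds at most $n\eta\le1$.

Now group the steps into phases according to $e=\lfloor\log_2|A(\psi)|\rfloor$. In a phase, fewer than $2^{e+1}$ test points contribute to the gains, and each contribution is divided by at least $2^e$. Applying the last bound at the start of the phase shows that its expected gain is $O(\log N)$. There are at most $\log_2 2m$ phases, so $\Lambda=O(\log N\log2m)$.

Finally, polynomially many samples make each estimate $\eta$-accurate except with probability $1/(nm\sum_ic_i)$. There are at most $nm$ estimates, and no run costs more than $\sum_ic_i$. The expected costs of the actual and idealized algorithms therefore differ by at most 1. This is at most $\mathrm{OPT}$ unless the empty state is final, in which case neither algorithm pays anything. ∎

### 5.4 A Better Algorithm for Two Labels

Suppose that $\mathcal Y=\{0,1\}$ and the labels are known. There are positive integers $r_0,r_1$ with $r_0+r_1=k+1$ such that $\ell$ wins exactly when it occurs at least $r_\ell$ times among the $k$ neighbors. We assume that label $\ell$ has at least $r_\ell$ records, since otherwise there is nothing to clean.

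For a test point, let $R_\ell$ be the position of the $r_\ell$-th nearest record with label $\ell$. Then $\ell$ wins if and only if $R_\ell<R_{1-\ell}$. Let $R_\ell^-$ and $R_\ell^+$ be the least and greatest values of $R_\ell$ over the completions of a state. The two labels use disjoint records, so $\ell$ is certified exactly when $R^+_\ell<R^-_{1-\ell}$. This is the extreme-world test of [13]. At threshold $\tau$,

$$R^+_\ell\le\tau\iff L_\ell\ge r_\ell,\qquad R^-_\ell\le\tau\iff U_\ell\ge r_\ell.\tag{3}$$

A *batch* $x$ cleans each uncleaned record $i$ independently with probability $x_i$. Let $\Psi$ be the resulting state. The gain $\rho(x)$ is the expected fraction of $A(\psi)$ that is certified in $\Psi$.

The counters at $\Psi$ are sums of independent Bernoulli variables. By (3), dynamic programming therefore computes the laws of $R_\ell^\pm(\Psi)$. Since $R^+_\ell(\Psi)$ and $R^-_{1-\ell}(\Psi)$ are independent, we can compute $\rho(x)$ exactly.

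**Lemma 10.** Let $C=2^{29}$. Given a non-final state $\psi$ and an integer $B\ge1$, we can find in polynomial time a batch $x$ of expected cost at most $(C+1)B$ such that $\rho(x)\ge1/2$ whenever $B\ge B_{1/8}(\psi)$.

*Proof.* We separate heavy and light records, as in the rounding of covering programs [14], and search for a batch with multiplicative weights [2].

For the analysis of the gain, fix a policy that spends at most $B$ and whose last state $T$ is final with probability at least $7/8$. Let $y_i$ be its cleaning probabilities. We run this policy and the batch on the same world. The algorithm will not use $y$.

**Step 1: Reducing to constantly many counters.** Fix a batch $x$ and $t\in A(\psi)$. Take the $j/16$-quantiles, $1\le j\le15$, of $R_0^+(\Psi)$ and of $R^+_1(\Psi)$. Make each of them a singleton *cell*, and let the remaining maximal intervals of positions be the other cells. There are at most 61 cells. Each non-singleton cell has probability at most $1/16$ under both laws.

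Let $\mathcal F_t$ contain the counters $L_0,L_1,n-U_0,n-U_1$ at the right endpoint of every cell. Then $|\mathcal F_t|\le256$.

Suppose that $T$ certifies $\ell$ for $t$, and that $F(\Psi)\ge F(T)$ for all $F\in\mathcal F_t$. By (3), the cells that contain

$$R_\ell^+(\Psi),\quad R_\ell^+(T),\quad R^-_{1-\ell}(T),\quad R^-_{1-\ell}(\Psi)$$

are in nondecreasing order. Thus $\Psi$ certifies $\ell$ unless the first and last of these positions share a cell. They belong to different labels, so a shared cell is not a singleton. By independence, they share a cell with probability at most $1/16$ for each $\ell$. Hence

$$\Pr[t\in A(\Psi)]\le\frac18+\frac2{16}+\sum_{F\in\mathcal F_t}\Pr[F(T)>F(\Psi)].\tag{4}$$

**Step 2: A linear bound.** Call $i$ *light* if $x_i<1$. Let $p_{F,i}$ be the probability that cleaning $i$ increases $F$. Let $G$ and $G^*$ be the increases of $F$ due to light records, under the batch and under the policy. Their means are $\mu_F=\sum_{\text{light}}x_ip_{F,i}$ and $\sum_{\text{light}}y_ip_{F,i}$. The batch cleans all other records, so $F(T)>F(\Psi)$ implies $G^*>G$.

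With $\mu=2^{14}$, we claim that

$$\Pr[G^*>G]\le\frac4\mu+\frac{2\mu\,\mathbb EG^*}{\max(\mu_F,\mu)}.$$

If $\mu_F\le\mu$, use $\Pr[G^*\ge1]\le\mathbb EG^*$. Otherwise, Chebyshev's inequality gives $\Pr[G\le\mu_F/2]\le4/\mu$, and Markov's inequality gives $\Pr[G^*>\mu_F/2]\le2\,\mathbb EG^*/\mu_F$.

For light $i$, define

$$a_i=\frac1{|A(\psi)|}\sum_{t\in A(\psi)}\sum_{F\in\mathcal F_t}\frac{2\mu\,p_{F,i}}{\max(\mu_F,\mu)},$$

and set $a_i=0$ for the other records. The vector $a$ is computable from $x$. Its definition and (4) give

$$1-\rho(x)\le\tfrac5{16}+a\cdot y,\qquad a\cdot x\le2^{23},\qquad a_i\le512.\tag{5}$$

**Step 3: Finding the batch.** Set $x_i=1$ whenever $c_i\le B/n$. If no other uncleaned records exist, we are done. Otherwise, give each of them weight 1. In each iteration, let $w$ be the normalized weights, and set $x_i=\min(1,CBw_i/c_i)$ for these records. The batch has expected cost at most $(C+1)B$.

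Compute $a$, and let $\gamma_i$ be $a_iB/c_i$ rounded up to a multiple of $1/64$. By (5), we have $\gamma_i\le W:=512n$ and $w\cdot\gamma\le a\cdot x/C+1/64\le1/32$. Multiply the weight of $i$ by $1+\gamma_i/W$.

After $J=\lceil32W\ln2n\rceil$ iterations, the total weight is at most $ne^{J/(32W)}$. The weight of $i$ is at least $2^{\sum\gamma_i/W}$, where the sum ranges over the iterations. Therefore each $\gamma_i$ has average at most $1/(16\ln2)<1/8$.

Since $\sum_ic_iy_i\le B$, the average of $a\cdot y$ is also at most $1/8$. By (5), some iteration has $\rho(x)\ge9/16$. We return the batch with the largest gain. ∎

*Proof of Theorem 3(3).* At each step, apply Lemma 10 with $B=1,2,4,\dots$ until $\rho(x)\ge1/2$, and execute that batch. The last value of $B$ is at most $2B_{1/8}(\psi)$, so condition (i) of Lemma 6 holds with $K=4(C+1)$.

On every run, the fractions of remaining test points certified in the successive steps sum to at most $\sum_{j\le m}1/j$. Hence (ii) holds with $\Lambda=1+\ln m$, and Lemma 6 gives the ratio. The expected number of steps is at most $2\Lambda$. ∎

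## 6 Hardness Result

Dinur and Steurer [5] proved that, for every $\zeta>0$, it is NP-hard to approximate Set Cover within $(1-\zeta)\ln z$, where $z$ is the size of the instance. We reduce from this problem.

*Proof of Theorem 4.* Consider sets $S_1,\dots,S_q$ over the elements $1,\dots,u$, where $q,u\le z$. Suppose that element $e$ belongs to $f_e\ge1$ sets, and let $r=q+1$.

**Step 1: The datasets.** Each set $S_i$ gives a *set record*, with one candidate for each $e\in S_i$ and $z^4$ *harmless* candidates. All other records are *fixed*, meaning that they have one candidate.

For the first case, let $k=2r-1$, and place a test point at $10e$ for each element $e$. Set records have label 1, and their harmless candidates are negative numbers. Within distance 1 of $10e$, place all candidates for $e$ and $r-f_e$ fixed records with label 1. At distances in $(1,2)$ from $10e$, place $r$ fixed records with label 0.

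For the second case, use one test point and $k=n$, so that every record votes. A candidate for $e$ has label $e$. The harmless candidates of a set record have a label used by no other record. Add $r$ fixed records with label 0, and $r-f_e$ fixed records with label $e$ for each $e$. Label 0 loses all ties.

**Sublemma 2.** In both datasets, a state in which every cleaned set record is harmless is final if and only if the corresponding sets form a cover.

*Proof of Sublemma 2.* In the first dataset, label 0 loses at $10e$ exactly when all $f_e$ candidates for $e$ are chosen. In the second, it loses exactly when this happens for some $e$. The completion in which all set records are harmless therefore predicts 0 everywhere. A completion with a different prediction exists exactly when some element is uncovered. ∎

**Step 2: Recovering a cover.** Let $\kappa$ be the size of a minimum cover. All set records are harmless with probability at least $1-z^{-2}$. Cleaning a minimum cover, and then the remaining set records if necessary, shows that $\mathrm{OPT}\le\kappa+1/z$.

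Run a $\beta$-approximation on a random world conditioned on all set records being harmless. By Sublemma 2, it cleans a cover, whose expected size is at most $\beta(\kappa+1/z)/(1-z^{-2})$. By Markov's inequality, the best of polynomially many runs has size at most $(1+O(1/z))\beta\kappa$ with high probability. Since $m\le z$ and $N\le z^{O(1)}$, all claims follow from [5]. ∎

## 7 Greedy Cleaning Revisited

We now show that the two existing greedy approaches cannot give Theorem 3. The *entropy rule* of CPClean cleans the record that minimizes the expected entropy of the predictions. For one test point, this is the record with the largest mutual information with the winner.

**Proposition 11.** There are instances with one test point, two known labels, unit costs and uniform distributions on which $\mathrm{OPT}\le3$, while the entropy rule always cleans at least $n/8$ records.

*Proof.* Let $r\ge4$ be even, and let $k=2r-1$. Each record that is not fixed has 1024 candidates, which are either *near* or *far*. In increasing distance, place:

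1. $r-1$ fixed records with label 0;
2. the near candidates of $r$ *switch* records with label 0, each near with probability $1/2$;
3. the near candidates of $2r$ records with label 1, each near with probability $2^{-10}$;
4. one fixed record with label 0, followed by all far candidates.

Thus $n=4r$. Label 1 wins exactly when all switches are far and at least $r$ records with label 1 are near. We can clean switches until one is near, and clean the records with label 1 if none is. This costs at most $2+2r\,2^{-r}\le3$ in expectation.

Suppose that the entropy rule has cleaned fewer than $r/2$ records, all with label 1. Then label 1 wins with some probability $p\in(0,2^{-r}]$, so the state is not final. Let $H$ denote binary entropy in bits. A switch carries information

$$H(p)-\tfrac12H(2p)\le p+3p^2<1.5p,$$

where we used $x-x^2\le-(1-x)\ln(1-x)\le x$.

Given that label 1 wins, more than $r/2$ of its at most $2r$ uncleaned records are near. By symmetry, each is then near with a probability $\xi\ge1/4$. Such a record carries information at least

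$$p\cdot\mathrm{KL}(\xi\,\|\,2^{-10})\ge p\,(10\xi-1)\ge1.5p.$$

The rule therefore chooses another record with label 1. By induction, it cleans at least $r/2=n/8$ records. ∎

The approach of [4] uses one deficit $h$ that vanishes exactly on final states, and guarantees a ratio of $1+\ln h(\emptyset)$. Adapting their argument for read-once DNF shows that this guarantee can be linear for every choice of $h$.

**Proposition 12.** For every $d\ge1$, there is an instance with one test point, $4d+2$ records and $3d+1$ known labels in which every such deficit has $h(\emptyset)\ge2^{d-1}$.

*Proof.* Each label $j\in\{1,\dots,d\}$ has two records, each with a near and a far candidate. Label 0 has two fixed near records. Between the near and far candidates, place $2d$ fixed records with distinct new labels. Let $k=2d+2$, and break ties in the order $1,\dots,d,0$. The winner is the first $j$ whose two records are near, or 0 if there is none.

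Let $\psi_j$ be a state in which exactly the records with labels $1,\dots,j-1$ are cleaned, and each of these labels has a far record. Finding both records with label $j$ near gives a final state. By the definition of a deficit, one of these two observations alone removes at least half of $h(\psi_j)$. Add that observation, and let the other record be far. This gives $\psi_{j+1}$ with $h(\psi_{j+1})\le h(\psi_j)/2$.

Start from $\psi_1=\emptyset$. The state $\psi_d$ is not final, so $h(\psi_d)\ge1$, and the bound follows. ∎

## 8 Conclusion

We determined, up to constant factors, how well the cost of making $k$-NN predictions certain can be approximated when either the number of labels or the number of test points is fixed. When both grow, the best ratio lies between $\Omega(\log mN)$ and $O(\log N\log2m)$, and we leave this gap open. It would also be interesting to allow correlated records, such as those arising from general functional dependencies, and to apply posterior weighting of goals to other multi-class models.
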